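# Universal first-order methods for convex functions with a quadratic upper bound in an unknown norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the black-box minimization of convex functions lying below $f_\star+\frac12N(x-x_\star)^2$, where $N$ is an arbitrary seminorm unknown to the method. For $N=\sqrt L\|\cdot\|_2$, Goujaud, Taylor and Dieuleveut showed that heavy-ball attains the exact minimax error $\frac L2\frac{R^2}{n+1}$ after $n$ iterations from distance $R$. We give a parameter-free method which, like theirs, uses one subgradient and one line-search per iteration. Its guarantee never exceeds this value and improves with the shape of $N$. For instance, it is at most $6\operatorname{tr}(H)R^2/(n+1)^2$ when $N(x)^2=x^\top Hx$. A variant without line-search is nearly minimax optimal for every seminorm. It needs at most $O(\log\log n)$ times as many iterations as the best method that knows $N$, and at most $35$ times as many when $N$ is Hilbertian. The guarantees extend to arbitrary growth functions, which answers a question of the same authors. They also extend to quasiconvex functions, where they are optimal up to absolute constants for every $N$.

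## 1 Introduction

We are interested in the problem

$$f_\star\triangleq\min_{x\in\mathbb R^d}f(x),$$

where $f:\mathbb R^d\to\mathbb R$ is convex, possibly nonsmooth, and has a non-empty set of minimizers $\mathcal X_\star$. Methods start from $x_0$, and we write $R=d(x_0,\mathcal X_\star)$.

Goujaud, Taylor and Dieuleveut [1] studied the functions satisfying $f(x)-f_\star\le\frac L2d(x,\mathcal X_\star)^2$. Their main result [1, Theorem 2.4] is a sufficient condition for

$$f(x_n)-f_\star\le\frac L2\frac{R^2}{n+1}.\tag{1}$$

It is met by a heavy-ball method and by its parameter-free line-search version. The bound is exact on that class when $d>n$. However, it treats every direction as if it had the largest curvature $L$.

**Adaptivity in the Euclidean norm.** Normalized subgradient steps handle any upper growth function, and also quasiconvexity, when $R$ and $n$ are given [3]. Exactly optimal methods for Lipschitz functions are constructed in [4] and classified in [5]. Jiang, Tang and Zhang [6] adapt to unknown growth and smoothness. In low dimension, cutting-plane schemes such as the method of inscribed ellipsoids [7] converge linearly, and [8, 9, 10] develop methods that adjust to the dimension.

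**Other geometries.** Decaying spectra accelerate conjugate gradients [11] and smooth minimization [12], and they improve perceptron bounds [13]. For nonsmooth functions with subgradients in a general set, Srebro and Sridharan [15] give lower bounds through fat-shattering. The closest upper bounds are due to Bullins, Guzmán, Martínez-Rubio and Molina [16]; see also [17] for the $\ell_1$ ball. They allow general domains and are tight up to logarithms in several geometries. Their strategy is built from the set of possible subgradients, which must therefore be known. Here the geometry is both arbitrary and unknown.

**Definition 1.1.** Let $N$ be a nonzero seminorm on $\mathbb R^d$. A function $f$ belongs to $\mathrm{QG}^+(N)$ if

$$f(x)-f_\star\le\tfrac12N(x-x_\star)^2\qquad\text{for all }x\in\mathbb R^d,\ x_\star\in\mathcal X_\star.$$

The *excess* of $N$ at level $\lambda>0$ is

$$D_\lambda(N)\triangleq\min\{\log\det M:\ M\succeq I,\ \ N(x)^2\le\lambda\, x^\top Mx\ \text{ for all }x\}.$$

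Two special cases are useful.

1. If $N\le\sqrt L\|\cdot\|$, then $D_L(N)=0$. The class of [1] corresponds to $N=\sqrt L\|\cdot\|$.
2. If $N(x)=\|x\|_H\triangleq\sqrt{x^\top Hx}$, where $H\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, then $D_\lambda(N)=\sum_i\log_+(\lambda_i/\lambda)$. Indeed, the $i$-th eigenvalue of a feasible $M$ is at least $\max(1,\lambda_i/\lambda)$, and a matrix commuting with $H$ attains these values.

**Contributions and outline.** In Section 2 we replace (1) by

$$\min_{k\le n}f(x_k)-f_\star\le\frac\lambda2\,\frac{R^2}{n+1-8D_\lambda(N)}.\tag{2}$$

One parameter-free method satisfies (2) simultaneously for all $n$, all $N$ with $f\in\mathrm{QG}^+(N)$, and all $\lambda$ making the denominator positive. The choice $\lambda=L$ gives the right-hand side of (1), constant included. We also prove lower bounds for each individual seminorm (Table 1). To our knowledge, no earlier method was known to be nearly optimal for all seminorms. Section 3 discusses explicit rates, an anytime method without line-search, and larger classes. Complete proofs are in the appendix.

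**Table 1.** Errors, with iteration counts in brackets. The sequences $\mu$ and $\kappa$ are defined in Section 2.2. The upper bounds use no knowledge of $N$.

| Class | Upper bound (Cor. 2.3, 2.4) | Lower bound (Th. 2.1) |
|---|---|---|
| Convex, Euclidean $N$, $d>n$ | $\frac{LR^2}{2(n+1)}$ $[n]$ | same $[n]$ |
| Convex, any Hilbertian $N$ | $\frac{\mu_{n+1}R^2}{2(n+1)}$ $[35n]$ | same $[n]$ |
| Convex, any $N$ | $\frac{7\kappa_pR^2}{2p}$ $[18p]$ | same $[\Omega(p/\log\log p)]$ |
| Quasiconvex, any $N$ | $\frac{7\kappa_pR^2}{2p}$ $[18p]$ | $\frac{\kappa_pR^2}{60p}$ $[\lfloor p/2\rfloor]$ |

**Notation and preliminary facts.** The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and logarithms are natural. We write $\hat x_n$ for the best of $x_0,\dots,x_n$. The dual ball $\mathcal A=\{a:\langle a,x\rangle\le N(x)\ \forall x\}$ is compact, convex and symmetric, and $N(x)=\max_{a\in\mathcal A}\langle a,x\rangle$. Every $g\in\partial f(x)$ satisfies

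$$f(y)<f(x)\ \Longrightarrow\ \langle g,y-x\rangle<0.\tag{3}$$

For quasiconvex $f$, the oracle returns any vector satisfying (3) in place of a subgradient. As in [1], exact line-searches are assumed to attain their minimum.

## 2 Worst-case guarantees for minimizing $\mathrm{QG}^+(N)$ convex functions

Section 2.1 shows that heavy-ball cannot satisfy (2), and Section 2.2 gives the lower bounds. Section 2.3 presents the methods and the main result. Section 2.4 states the geometric inequality behind them.

### 2.1 Heavy-ball on $\mathrm{QG}^+(N)$ convex functions

The fixed-step method of [1] is

$$x_k=\tfrac k{k+1}x_{k-1}+\tfrac1{k+1}x_0-\tfrac1{L(k+1)}\textstyle\sum_{i<k}g_i.$$

Take $d=1$, $x_0=R$ and $g=LR/(n+1)$. Let $f$ be the Huber function equal to $\frac L2x^2$ for $|x|\le g/L$ and to $g|x|-\frac{g^2}{2L}$ elsewhere. By induction, $x_k=R-\frac{kg}{2L}\ge g/L$ for $k\le n$. Hence $f(\hat x_n)=\frac L2\frac{R^2}{n+1}$. The sufficient condition of [1] therefore implies nothing better than (1), even when $N$ has rank one.

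### 2.2 First-order lower bounds

Let $\operatorname{vol}(a_1,\dots,a_k)$ be the square root of the Gram determinant of these vectors. Set $V_0=1$ and, for integers $k,p\ge1$,

$$V_k\triangleq\max_{a_1,\dots,a_k\in\mathcal A}\operatorname{vol}(a_1,\dots,a_k),\qquad\kappa_p\triangleq\max_{1\le k\le p}\big(2^{-p}V_k\big)^{2/k}.$$

These are relatives of the classical volume and entropy numbers [19]. When $N=\|\cdot\|_H$, let $\mu_1\ge\mu_2\ge\cdots$ list the numbers $\lambda_i64^{-j}$, for $\lambda_i>0$ and integers $j\ge0$, with multiplicity.

A first-order method chooses $x_k$ from $(f(x_i),g_i)_{i<k}$. In the next theorem it may know $N$, $R$ and $n$, and no span assumption is made.

**Theorem 2.1 (Lower complexity bounds).** *Fix $N$, $R>0$, $n\ge0$ and a deterministic first-order method. In each case below, there are $f\in\mathrm{QG}^+(N)$ with $d(x_0,\mathcal X_\star)\le R$ and valid oracle answers with the stated property.*

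1. *If $N=\|\cdot\|_H$: $f$ is convex and $f(\hat x_n)-f_\star\ge\frac{\mu_{n+1}R^2}{2(n+1)}$.*
2. *If $p\ge2$ and $p\ge44(n+1)\log(6\log p)$: $f$ is convex and $f(\hat x_n)-f_\star\ge\frac{\kappa_pR^2}{32(n+1)}\ge\frac{7\kappa_pR^2}{2p}$. For randomized methods, this holds with probability at least $1/4$.*
3. *If $p\ge\max(1,2n)$: $f$ is continuous and quasiconvex, and $f(\hat x_n)-f_\star\ge\frac{\kappa_pR^2}{60p}$.*

*Sketch of proof.* The convex instances hide independent bisection problems along vectors of $\mathcal A$. The bisection idea goes back to Nemirovski and Yudin [2], and random hidden strings are used in [18]. For a general $N$, we extract suitable vectors from parallelepipeds of maximal volume. Item 3 is a volume argument. See Appendix A. ∎

### 2.3 Two methods that adapt to the norm

For a polyhedron $K$ with non-empty interior, define

$$\Phi(K)\triangleq\min\big\{\|w\|^2-16\log\det B:\ 0\prec B\preceq I,\ \ w+B\mathbb B\subset K\big\}.\tag{4}$$

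The objective is strictly convex, and the feasible set is convex with compact sublevel sets. So the minimizer is unique, and we denote its $w$-component by $\operatorname{cen}(K)$.

Problem (4) is the inscribed-ellipsoid problem of [7] with a proximal term and a cap on the axes. A related program appears in confidence-weighted learning [14].

Given $\delta>0$, points $x_i$ and subgradients $g_i\in\partial f(x_i)$, let

$$K_k\triangleq\{w:\ \langle g_i,\,x_0+\delta w-x_i\rangle\le0\ \text{ for all }i<k\}.$$

If $K_k$ has empty interior, one of the earlier points is optimal. Otherwise $(x_\star-x_0)/\delta$ would satisfy all these inequalities strictly. The methods stop in that case.

> **Algorithm 1 (Proximal inscribed ellipsoids).** Input: $x_0$, $\delta$. For $k=0,1,\dots$:
>
> - set $x_k=x_0+\delta\operatorname{cen}(K_k)$;
> - query $g_k\in\partial f(x_k)$.

> **Algorithm 2 (Line-search version).** Input: $x_0$. For $k=0,1,\dots$:
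>
> - set $w_k=\operatorname{cen}\{w:\langle g_i,w\rangle\le0\text{ for all }i<k\}$;
> - let $x_k$ minimize $f$ over $x_0+\mathbb Rw_k$;
> - query $g_k\in\partial f(x_k)$ with $\langle g_k,w_k\rangle=0$.

Both methods return $\hat x_n$. The orthogonal subgradient exists by optimality of the line-search. This is the oracle used by [1, Algorithm 3].

**Theorem 2.2 (Main result: a sufficient condition for adapting to every seminorm).** *Let $f$ be convex and $\delta>0$. Suppose that*

$$\big\langle g_k,\ x_k-[x_0+\delta\operatorname{cen}(K_k)]\big\rangle\le0\tag{5}$$

*for every $k\le n$ such that $K_k$ has non-empty interior. Then, for every $N$ with $f\in\mathrm{QG}^+(N)$ and every $\lambda>0$,*

$$\frac{R^2}{\delta^2}+8D_\lambda(N)\le n+1\quad\Longrightarrow\quad f(\hat x_n)-f_\star\le\frac{\lambda\delta^2}2.$$

*Sketch of proof.* The Lyapunov function $\Phi(K_k)$ grows by at least one per iteration. Until the target accuracy is reached, an ellipsoid around $x_\star$ keeps it below $R^2/\delta^2+8D_\lambda(N)$. See Appendix B. ∎

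Algorithm 1 satisfies (5) by construction. For Algorithm 2, we have $\langle g_i,x_i-x_0\rangle=0$, so $K_k$ does not depend on $\delta$ and $\operatorname{cen}(K_k)=w_k$. Thus (5) holds with equality for all $\delta$ at once. Taking $\delta^2=R^2/(n+1-8D_\lambda(N))$ gives the following, the case $R=0$ being trivial.

**Corollary 2.3.** *Algorithm 2 satisfies (2) for every convex $f\in\mathrm{QG}^+(N)$, whenever $8D_\lambda(N)<n+1$.*

The next statement, proved in Appendix B, compares directly with Theorem 2.1. In it, $R$ may be any positive upper bound on $d(x_0,\mathcal X_\star)$.

**Corollary 2.4.** *Let $f\in\mathrm{QG}^+(N)$ be convex.*

1. *If $N=\|\cdot\|_H$, Algorithm 1 with $\delta=R/\sqrt{n+1}$ satisfies $f(\hat x_{35n})-f_\star\le\frac{\mu_{n+1}R^2}{2(n+1)}$.*
2. *For any $N$, Algorithm 1 with $\delta=R/\sqrt p$ satisfies $f(\hat x_{18p})-f_\star\le\frac{7\kappa_pR^2}{2p}$.*

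*Algorithm 2 satisfies both bounds for all $n$ and $p$.*

### 2.4 A cut inequality for proximal inscribed ellipsoids

**Theorem 2.5 (Unit gain per cut).** *Let $K'\subset K$ be polyhedra with non-empty interior. Suppose that $K'\subset\{w:\langle a,w-\operatorname{cen}(K)\rangle\ge0\}$ for some $a\ne0$. Then $\Phi(K')\ge\Phi(K)+1$.*

*Sketch of proof.* The optimality conditions of (4) give a John-type decomposition $I=T+Z$. The matrix $T$ comes from the facets touching the ellipsoid, and $Z$ comes from the cap $B\preceq I$. A cut costs volume along $T$ and displacement along $Z$. See Appendix C. ∎

The gain is exactly one when $K=\mathbb R^d$ and $K'$ is a half-space through the origin. Obtaining this value in general is what preserves the constant of (1).

## 3 Discussion and final remarks

We now make the rates explicit, remove the line-search from the anytime guarantee, and enlarge the function class.

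### 3.1 Optimality and explicit rates

Theorem 2.1 and Corollary 2.4 concern the same oracle. Suppose a deterministic method that knows $N$ guarantees some accuracy on convex $\mathrm{QG}^+(N)$ functions in $n$ iterations. Then Algorithm 1, tuned from $R$ and $n$ only, guarantees that accuracy in $O(n\log\log n)$ iterations, and in $35n$ iterations if $N$ is Hilbertian. Polynomial rates are matched for every $N$ without the $\log\log$ factor (Remark B.1).

For $N=\|\cdot\|_H$, inequality (2) gives the following rates for Algorithm 2.

1. **Bounded trace.** Use $\log_+t\le t/e$ and $\lambda=\frac{16\operatorname{tr}H}{e(n+1)}$. Then $8D_\lambda\le\frac{n+1}2$, so
$$f(\hat x_n)-f_\star\le\frac{16}e\frac{\operatorname{tr}(H)R^2}{(n+1)^2}\le\frac{6\operatorname{tr}(H)R^2}{(n+1)^2}.$$
2. **Decay $\lambda_i\le Li^{-\alpha}$, with $\alpha>0$.** Take $\lambda=Lq^{-\alpha}$ with $q=\frac{n+1}{16\alpha}$. Then $D_\lambda\le\alpha\sum_{i\le q}\log(q/i)\le\alpha q$. The error is at most $(16\alpha)^\alpha LR^2/(n+1)^{1+\alpha}$.
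3. **Rank at most $q$, with $n+1\ge8q$.** Take $\lambda=\lambda_1e^{1-(n+1)/(8q)}$. The error is at most $\frac{\lambda_1R^2}{16q}e^{1-(n+1)/(8q)}$.

### 3.2 Adaptivity without line-search

One extra coordinate can replace the line-search. The only input is then a length $r>0$, and underestimating $R$ has an additive logarithmic cost.

> **Algorithm 3 (Homogeneous version).** Input: $x_0$, $r$. Set $C_0=\{(w,s)\in\mathbb R^d\times\mathbb R:s\ge0\}$. For $k=0,1,\dots$:
>
> - set $(w_k,s_k)=\operatorname{cen}(C_k)$ and $x_k=x_0+rw_k/s_k$;
> - query $g_k\in\partial f(x_k)$;
> - set $C_{k+1}=C_k\cap\{(w,s):\langle g_k,rw-s(x_k-x_0)\rangle\le0\}$.

Centers are interior points, so $s_k>0$, and $w_0=0$ by symmetry. As before, an empty interior certifies that a minimizer has been found.

**Theorem 3.1.** *For every convex $f\in\mathrm{QG}^+(N)$, every $n$, and every $\lambda$ making the denominator positive, Algorithm 3 satisfies*

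$$f(\hat x_n)-f_\star\le\frac\lambda2\,\frac{R^2+r^2}{n+1-8D_\lambda(N)-8\log(2+2R^2/r^2)}.$$

*Sketch of proof.* Apply Theorem 2.5 in $\mathbb R^{d+1}$ and inscribe an ellipsoid in the cone over a sublevel set. See Appendix D. ∎

### 3.3 Bounds on other classes

The proof of Theorem 2.2 uses only one sublevel set and property (3). It therefore covers a larger class.

**Theorem 3.2.** *Let $f$ be upper semicontinuous and quasiconvex, with a minimizer $x_\star$, and let $R=\|x_0-x_\star\|$. Suppose that $f(x)-f_\star\le h(N(x-x_\star)^2)$ for all $x$, where $h$ is nondecreasing. Then Theorem 2.2 holds with conclusion $f(\hat x_n)-f_\star\le h(\lambda\delta^2)$. In particular, whenever $8D_\lambda(N)<n+1$, Algorithm 2 satisfies*

$$f(\hat x_n)-f_\star\le h\Big(\frac{\lambda R^2}{n+1-8D_\lambda(N)}\Big).$$

The proof is in Appendix B. With $N=\|\cdot\|$ and $\lambda=1$, the bound is $h(R^2/(n+1))$. In [1, Section 3.3], this value is obtained for convex $f$ and concave $h$, by a method that needs both $h$ and $f_\star$. Finding an adaptive method is left open there. Algorithm 2 is such a method.

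**An application.** Let $f(x)=\frac1m\sum_j\ell_j(\langle\phi_j,x\rangle)$, with convex $G$-Lipschitz losses and $\|\phi_j\|\le1$. Take $H=\frac1m\sum_j\phi_j\phi_j^\top$, $h(z)=G\sqrt z$, and $\lambda$ as in the trace bound. Algorithm 2 then has error at most $3.5\,GR/(n+1)$ in every dimension, using only black-box access to $f$. The standard subgradient guarantee is $GR/\sqrt{n+1}$.

**Limitations.** The improvement concerns oracle complexity. Each iteration solves the convex program (4) exactly, which costs far more than a heavy-ball step. Our guarantees concern the best point found, whereas (1) concerns the last one. The lower bounds do not cover line-search oracles. We do not know whether the $\log\log$ factor can be removed for convex functions and general seminorms.

**Conclusion.** The exact guarantee (1) is one member of the family (2), and a single parameter-free method achieves the whole family. For each seminorm, this family nearly determines the first-order complexity. Achieving it with inexpensive iterations is a natural next problem.

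## References

[1] B. Goujaud, A. Taylor, A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

[2] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[3] Y. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. *Matekon*, 1984.

[4] Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.

[5] A. Zoll, B. Grimmer. A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240, 2026.

[6] L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.

[7] S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.

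[8] A. Rodomanov, Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. arXiv:2106.13340, 2021.

[9] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[10] Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

[11] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.

[12] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[13] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 2005.

[14] K. Crammer, M. Dredze, F. Pereira. Exact convex confidence-weighted learning. *NIPS*, 2008.

[15] N. Srebro, K. Sridharan. On convex optimization, fat shattering and learning. Note, 2012.

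[16] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[17] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[18] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. arXiv:1407.5144, 2014.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

[20] S. Bobkov, M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inf. Theory*, 2011.

## Outline of the appendix

Appendix A proves Theorem 2.1. Appendix B proves Theorems 2.2 and 3.2 and Corollary 2.4. It relies on Theorem 2.5, which is proved independently in Appendix C. Appendix D proves Theorem 3.1.

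## A First-order lower bounds

Throughout this appendix, $x_0=0$.

### A.1 A family of convex functions

Let $a_1,\dots,a_k\in\mathcal A$ be linearly independent. Their *heights* $\tau_i$ are the distances from $a_i$ to the span of the other vectors. The dual basis $(a_i^*)$ of their span satisfies $\langle a_j,a_i^*\rangle=\mathbf 1_{i=j}$ and $\|a_i^*\|=1/\tau_i$.

Fix $\Delta>0$, integers $b_i\ge0$, and signs $\sigma_{i,l}\in\{\pm1\}$ for $0\le l<b_i$. Set $r_{i,b_i}=0$ and $t_{i,0}=0$. For $l<b_i$, define

$$r_{i,l}=\Delta\,8^{b_i-1}4^{-l},\qquad t_{i,l+1}=t_{i,l}-\sigma_{i,l}(r_{i,l}-r_{i,l+1}),$$

$$\ell_{i,l}(x)=2^{-l}\big[r_{i,l}-2r_{i,l+1}+\sigma_{i,l}(\langle a_i,x\rangle-t_{i,l})\big],$$

$$U_{i,l}(x)=2^{-l}\big[r_{i,l}-2r_{i,l+1}+|\langle a_i,x\rangle-t_{i,l}|\big].$$

Finally, let

$$F=\max\big(0,\max_{i,l}\ell_{i,l}\big),\qquad f=\tfrac12F^2,\qquad x_\star=\sum_it_{i,b_i}a_i^*.$$

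**Membership in the class.** Telescoping gives $|t_{i,b_i}-t_{i,l}|\le r_{i,l}$. Hence

$$\sigma_{i,l}(t_{i,b_i}-t_{i,l})\le-(r_{i,l}-r_{i,l+1})+r_{i,l+1},$$

which means $\ell_{i,l}(x_\star)\le0$. So $f(x_\star)=f_\star=0$. The function $F$ is nonnegative, convex and $1$-Lipschitz for $N$. Thus $f$ is convex and belongs to $\mathrm{QG}^+(N)$.

**Envelopes.** The function $U_{i,l}$ depends only on the signs $\sigma_{i,l'}$ with $l'<l$, and $\ell_{i,l}\le U_{i,l}$. If $l+1<b_i$, then $r_{i,l}-2r_{i,l+1}=r_{i,l}/2$, and the triangle inequality gives

$$U_{i,l+1}(x)\le2^{-l-1}\big[r_{i,l+1}+(r_{i,l}-r_{i,l+1})+|\langle a_i,x\rangle-t_{i,l}|\big]\le U_{i,l}(x).$$

Also $U_{i,b_i-1}\ge2^{-(b_i-1)}r_{i,b_i-1}=\Delta$. Therefore

$$U_{i,l}\ge\Delta\quad\text{and}\quad U_{i,l}\ge\ell_{i,l'}\qquad\text{for }l\le l'<b_i.\tag{6}$$

**The oracle.** Order the indices lexicographically by $(l,i)$. At $x$, the oracle returns $f(x)$ and $F(x)\nabla\ell\in\partial f(x)$, where $\ell$ is the first piece of largest value.

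This oracle can be simulated while revealing the signs gradually. Suppose the first $l_i$ signs of each row $i$ are revealed. List the values $\ell_{i,l}(x)$ for $l<l_i$, together with $U_{i,l_i}(x)$ for the rows with $l_i<b_i$. Select the first largest entry.

- If it is a piece $\ell_{i,l}$, it is the oracle's piece. Indeed, by (6), each unrevealed piece is bounded by a listed envelope that comes no later in the order.
- If it is an envelope $U_{i,l_i}$, reveal $\sigma_{i,l_i}$ and repeat.

In the second case, at least one value of the sign gives $\ell_{i,l_i}(x)=U_{i,l_i}(x)$. Call such a value *stopping*: the next pass then selects this piece. By (6), the largest entry is at least $\Delta$ as long as some sign is unrevealed.

### A.2 Proof of item 1

Let $a_i=\sqrt{\lambda_i}\,v_i$, where the $v_i$ are orthonormal eigenvectors of $H$ with $\lambda_i>0$. Let $b_i$ count the terms of $(\lambda_i64^{-j})_j$ among $\mu_1,\dots,\mu_{n+1}$. Then $\sum_ib_i=n+1$, and $64^{b_i-1}/\lambda_i\le1/\mu_{n+1}$ whenever $b_i\ge1$.

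Take $\Delta^2=\mu_{n+1}R^2/(n+1)$. By orthogonality, for every choice of signs,

$$\|x_\star\|^2\le\Delta^2\sum_{i:\,b_i\ge1}64^{b_i-1}/\lambda_i\le R^2.$$

Run the simulation against the method, giving each revealed sign a stopping value. Each query reveals at most one sign, and the value of $F$ is the largest entry before that sign is revealed. Hence $f(x_j)\ge\Delta^2/2$ for $j=0,\dots,n$. Fix any remaining signs arbitrarily. ∎

### A.3 Proof of item 2

**Lemma A.1.** *Let $m=4(n+1)$ and $s>0$. Suppose some independent family in $\mathcal A$ has heights satisfying $\prod_i(\tau_i/s)\ge8^m$. Then, for every randomized method, there is a convex $f\in\mathrm{QG}^+(N)$ with $d(x_0,\mathcal X_\star)\le R$ such that $f(\hat x_n)-f_\star\ge\frac{s^2R^2}{32(n+1)}$ with probability at least $1/4$.*

*Proof.* The integers $b_i=\max(0,\lceil\log_8(\tau_i/s)\rceil)$ sum to at least $m$. Decrease them until the sum is $m$. Then $8^{b_i-1}\le\tau_i/s$ whenever $b_i\ge1$.

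Take $\Delta^2=s^2R^2/(4m)$ and independent uniform signs. The variables $t_{i,b_i}$ are independent and centered, so

$$\mathbb E\|x_\star\|^2\le\sum_{i:\,b_i\ge1}\frac{\Delta^264^{b_i-1}}{\tau_i^2}\le\frac{m\Delta^2}{s^2}=\frac{R^2}4.$$

Thus $\|x_\star\|>R$ with probability at most $1/4$.

Given the past, each revealed sign is stopping with probability at least $1/2$. So the $n+1$ queries reveal at most $2(n+1)=m/2$ signs in expectation. They reveal all $m$ signs with probability at most $1/2$.

With probability at least $1/4$, we therefore have both $\|x_\star\|\le R$ and $f(\hat x_n)\ge\Delta^2/2$. Averaging over the signs gives one fixed function with the stated property. ∎

We need two families with large heights. Suppose $V_j>0$, and let $a_1,\dots,a_j$ attain it.

- **(a)** Each height of this family is at least $V_j/V_{j-1}$, because the other $j-1$ vectors have volume at most $V_{j-1}$. This is Auerbach's argument.
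- **(b)** Let $A$ have columns $a_1,\dots,a_j$ and right singular vectors $v_1,\dots,v_j$. Since $\|v_i\|_1\le\sqrt j$, the vectors $Av_i/\sqrt j$ lie in $\mathcal A$. They are orthogonal, and the product of their heights is $V_j\,j^{-j/2}$.

We claim that Lemma A.1 applies with $s=\sqrt{\kappa_p}$. Rescale $N$ so that $s=1$. Then $V_k=2^p$ for some $k\le p$. If the claim fails, (a) and (b) give

$$V_j/V_{j-1}<8^{m/j}\quad\text{and}\quad V_j<8^mj^{j/2}\qquad\text{for all }1\le j\le k.$$

Let $q=\min(k,\lfloor p/\log p\rfloor)$. Then $q\log q\le p$ and $k/q\le2\log p$. Use the second inequality at $j=q$ and the first for $q<j\le k$:

$$p\log2<\frac p2+m\log8\,\Big(1+\log\frac kq\Big)\le\frac p2+m\log8\cdot\log(6\log p)\le\Big(\frac12+\frac{\log8}{11}\Big)p.$$

The last coefficient is below $0.69<\log2$, a contradiction. This proves the first inequality of item 2.

For the second, the hypothesis on $p$ first gives $p\ge62$. Hence $\log(6\log p)\ge3$, so $p\ge132(n+1)$ and $\frac7{2p}\le\frac1{32(n+1)}$. ∎

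### A.4 Proof of item 3

We use two known facts. Marginals of the uniform law on a convex body are log-concave. A log-concave density $\varphi$ on $\mathbb R$ has differential entropy at most $1-\log\sup\varphi$ [20].

Choose $k\le p$ and $a_1,\dots,a_k\in\mathcal A$ of volume $2^p\kappa_p^{k/2}$. Let $\Pi x=(\langle a_i,x\rangle)_{i\le k}$, $P_0=\Pi(R\mathbb B)$ and $\Delta=\frac R{2e}\sqrt{\kappa_p/p}$. A $k$-dimensional ball of radius $R$ contains a cube of side $2R/\sqrt p$. So the volume of $P_0$ satisfies $|P_0|\ge2^p(4e\Delta)^k$.

At query $j\le n$, suppose that $P_j$ is a convex body with $|P_j|\ge4^{-j}|P_0|\ge(4e\Delta)^k$. We claim that, for some $i$ and some sign $\sigma$, the set

$$P_{j+1}=\{z\in P_j:\ \sigma(\langle a_i,x_j\rangle-z_i)\ge\Delta\}$$

has volume at least $|P_j|/4$.

Otherwise, each coordinate of a uniform point of $P_j$ has mass above $1/2$ on an interval of length $2\Delta$. Its entropy is then below $\log(4e\Delta)$. Subadditivity of entropy gives $|P_j|<(4e\Delta)^k$, a contradiction. The oracle answers with the value $\Delta^2/2$ and the vector $g_j=\sigma a_i$.

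At the end, pick $x_\star\in R\mathbb B$ with $\Pi x_\star\in P_{n+1}$, and let

$$f(x)=\tfrac12\min\big(\Delta,N(x-x_\star)\big)^2.$$

This function is continuous, quasiconvex and in $\mathrm{QG}^+(N)$. Since $\langle g_j,x_j-x_\star\rangle\ge\Delta$, we have $f(x_j)=\Delta^2/2\ge\kappa_pR^2/(60p)$. If $f(y)<f(x_j)$, then $\langle g_j,y-x_\star\rangle\le N(y-x_\star)<\Delta$. So (3) holds, and all the answers are valid. ∎

## B Main result: guarantees of the proposed methods

### B.1 Proof of Theorems 2.2 and 3.2

Theorem 2.2 is the case $h(z)=z/2$, with $x_\star$ the projection of $x_0$ onto $\mathcal X_\star$. We may assume $R>0$.

Let $M$ attain $D_\lambda(N)$, and set $A=M^{-1/2}$. Then $0\prec A\preceq I$ and $-16\log\det A=8D_\lambda(N)$. On the ellipsoid $E=x_\star+\delta A\mathbb B$, we have $N(x-x_\star)^2\le\lambda\delta^2$.

Suppose that $f(\hat x_n)-f_\star>h(\lambda\delta^2)$. By (3),

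$$\langle g_k,x-x_k\rangle<0\qquad\text{for all }x\in E,\ k\le n.\tag{7}$$

So every $g_k$ is nonzero, and the compact set $(E-x_0)/\delta$ lies in the interior of $K_{n+1}$. Translating it slightly toward the origin shows that

$$\Phi(K_{n+1})<R^2/\delta^2+8D_\lambda(N)\le n+1.$$

On the other hand, by (5), every $w\in K_{k+1}$ satisfies

$$\delta\langle g_k,w-\operatorname{cen}(K_k)\rangle=\langle g_k,x_0+\delta w-x_k\rangle+\langle g_k,x_k-x_0-\delta\operatorname{cen}(K_k)\rangle\le0.$$

Theorem 2.5 and $\Phi(K_0)=0$ give $\Phi(K_{n+1})\ge n+1$, a contradiction.

It remains to check that Algorithm 2 is well defined in the quasiconvex case. The set $\{f<f(x_k)\}$ is open, convex and disjoint from $x_0+\mathbb Rw_k$. If it is empty, $x_k$ is optimal. Otherwise, by Hahn–Banach, some hyperplane contains $x_0+\mathbb Rw_k$ and misses this set. A suitably oriented normal is orthogonal to $w_k$ and satisfies (3). ∎

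### B.2 Proof of Corollary 2.4

*Item 1.* Take $\lambda=\mu_{n+1}$. At most $n$ of the numbers $\lambda_i64^{-j}$ exceed $\lambda$, so $D_\lambda(N)\le n\log64$. Since $n+1+8n\log64\le35n+1$, Theorem 2.2 applies.

*Item 2.* We first show that

$$D_\lambda(N)\ge p\log8\quad\Longrightarrow\quad\lambda\le7\kappa_p.\tag{8}$$

Start from $M_0=I$. For $j=1,\dots,p$, let $a_j$ maximize $a^\top M_{j-1}^{-1}a$ over $\mathcal A$, and set $M_j=M_{j-1}+\frac7\lambda a_ja_j^\top$.

If one of these maxima is at most $\lambda$, Cauchy–Schwarz gives $N(x)^2\le\lambda x^\top M_{j-1}x$ for all $x$. Then $\det M_p\ge\det M_{j-1}\ge e^{D_\lambda(N)}\ge8^p$. Otherwise, each step multiplies the determinant by more than $8$. In both cases, the Cauchy–Binet formula gives

$$8^p\le\det M_p=\sum_{S\subset\{1,\dots,p\}}(7/\lambda)^{|S|}\operatorname{vol}\big((a_j)_{j\in S}\big)^2.$$

One of the $2^p$ terms is at least $4^p$, and it has $k=|S|\ge1$. Hence $(2^{-p}V_k)^{2/k}\ge\lambda/7$, which proves (8).

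For every $\lambda>7\kappa_p$, we thus have $p+8D_\lambda(N)\le p+8p\log8\le18p$. Apply Theorem 2.2 and let $\lambda$ decrease to $7\kappa_p$. By Theorem 3.2, the same proof covers upper semicontinuous quasiconvex functions. ∎

**Remark B.1 (Polynomial rates).** Let $\alpha\ge0$. Suppose that, for every $n$, some deterministic method guarantees $CR^2/(n+1)^{1+\alpha}$ on convex $\mathrm{QG}^+(N)$ functions. Whenever $V_j>0$, apply Lemma A.1 to family (a), with $n+1=j$ and $s=8^{-4}V_j/V_{j-1}$. This gives $(V_j/V_{j-1})^2\le C'j^{-\alpha}$ with $C'=32\cdot8^8C$. Hence $V_k^{2/k}\le C'(e/k)^\alpha$ and

$$\kappa_p\le C'e^\alpha p^{-\alpha}\sup_{t\ge1}t^\alpha4^{-t}.$$

Corollary 2.4 then yields the same rate, up to a factor depending only on $\alpha$.

## C The cut inequality

We prove Theorem 2.5. Let $\psi(y)=y-\log(1+y)$ for $y>-1$. The ratio $\psi(y)/y^2=\int_0^1\frac{s\,ds}{1+sy}$ is decreasing. We use the two numerical bounds

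$$7\psi(1)=2.147\ldots>\tfrac{17}8,\qquad18\,\psi(-\tfrac29)=0.523\ldots<\tfrac9{17}.\tag{9}$$

**Step 1: optimality conditions.** Write $K=\{w:\langle a_j,w\rangle\ge b_j,\ 1\le j\le m\}$ with $a_j\ne0$. The inclusion in (4) reads $\|Ba_j\|\le\langle a_j,w\rangle-b_j$. Let $(w,B)$ be optimal, and scale each constraint so that $u_j=Ba_j$ is a unit vector.

Slater's condition holds. So there are multipliers $16\nu_j\ge0$ and $16Z\succeq0$ such that

$$2w=16\sum_j\nu_ja_j,\qquad B^{-1}=\tfrac12(TB^{-1}+B^{-1}T)+Z,\qquad BZ=ZB=Z,$$

where $T=\sum_j\nu_ju_ju_j^\top$. From now on we keep only the indices with $\nu_j>0$. For them, $\langle a_j,w\rangle-b_j=1$.

The symmetric matrix $X=T+Z-I$ satisfies $XB^{-1}+B^{-1}X=0$. Multiplying by $X$ and taking the trace gives $X=0$. Thus

$$T+Z=I.$$

**Step 2: reduction.** Let $(w',B')$ be feasible for $K'$. Scale $a$ so that $u_0=Ba$ is a unit vector. Define

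$$\eta=B^{-1}(w'-w),\qquad G=(B^{-1}B'^2B^{-1})^{1/2},\qquad y_j=\langle u_j,\eta\rangle.$$

Then $\|Gu\|=\|B'B^{-1}u\|$ for all $u$, and $\det G=\det B'/\det B$. Feasibility of $(w',B')$ gives

$$\|Gu_j\|\le1+y_j\ \ (j\ge1),\qquad\|Gu_0\|\le y_0,\qquad\|Gu\|\le\|u\|\ \ (u\in\operatorname{range}Z).\tag{10}$$

The last inequality uses $B'\preceq I$ and the fact that $B$ is the identity on $\operatorname{range}Z$.

With all sums taken over $j\ge1$, set

$$\Gamma=\sum_j\nu_jy_j-\log\det G,\qquad\theta=\eta^\top T\eta=\sum_j\nu_jy_j^2,\qquad\xi=\eta^\top Z\eta.$$

Then $\theta+\xi=\|\eta\|^2$, and $\|w'-w\|^2\ge\eta^\top BZB\eta=\xi$. From $(w,B)$ to $(w',B')$, the objective of (4) increases by

$$\|w'-w\|^2+2\langle w,w'-w\rangle-16\log\det G\ \ge\ \xi+16\Gamma.$$

It suffices to show that $\xi+16\Gamma\ge1$.

**Step 3: a first bound on $\Gamma$.** For a unit vector $u$, Jensen's inequality gives $u^\top(\log G)u\le\log\|Gu\|$. Expanding $Z$ in its eigenvectors and using (10),

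$$\log\det G=\operatorname{tr}\big((T+Z)\log G\big)\le\sum_j\nu_j\log(1+y_j).$$

Hence $\Gamma\ge\sum_j\nu_j\psi(y_j)$. Let $\rho=\max(1,\|\eta\|)$. Since $y_j\le\rho$,

$$\Gamma\ge\frac{\psi(\rho)}{\rho^2}\,\theta\ge\frac{\psi(1)}{\rho^2}\,\theta.\tag{11}$$

If $\|\eta\|\ge1$, then $16\psi(1)\ge1$ gives $\xi+16\Gamma\ge(\xi+\theta)/\|\eta\|^2=1$, as required. Otherwise, (9) and (11) give

$$7\Gamma\ge\tfrac{17}8\theta.\tag{12}$$

**Step 4: a second bound on $\Gamma$.** Let $t=u_0^\top Tu_0\in[0,1]$ and $q=Zu_0$. Then

$$\langle u_0,q\rangle=1-t,\qquad\|q\|^2\le1-t,\qquad qq^\top\preceq Z^2\preceq Z.$$

The matrix $J=u_0u_0^\top-qq^\top$ therefore satisfies $J\succeq-I$ and

$$\|J\|_F^2=1-2(1-t)^2+\|q\|^4\le1-(1-t)^2\le2t.$$

With $\gamma=2/9$, consider

$$W=I+\gamma J=T+(Z-\gamma qq^\top)+\gamma u_0u_0^\top\succ0.$$

The middle term is positive semidefinite, with range inside $\operatorname{range}Z$. Applying (10) to each of the three terms gives

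$$\operatorname{tr}\big(W(G-I)\big)\le\sum_j\nu_jy_j+\gamma(y_0-1).$$

The eigenvalues $\omega_i$ of $\gamma J$ are at least $-\gamma$. Hence

$$\operatorname{tr}(W-I)-\log\det W=\sum_i\psi(\omega_i)\le\psi(-\gamma)\|J\|_F^2\le2t\,\psi(-\gamma).$$

The matrix $WG$ has positive eigenvalues, so $\log\det(WG)\le\operatorname{tr}(WG-I)$. Together with the last two displays, this yields $\Gamma\ge\gamma(1-y_0)-2t\psi(-\gamma)$. By (9),

$$9\Gamma\ge2-2y_0-\tfrac9{17}t.$$

Young's inequality, applied to the quadratic forms $T$ and $Z$, gives

$$2y_0=2u_0^\top T\eta+2u_0^\top Z\eta\le\tfrac8{17}t+\tfrac{17}8\theta+(1-t)+\xi.$$

Therefore $9\Gamma\ge1-\xi-\frac{17}8\theta$. Adding (12) gives $\xi+16\Gamma\ge1$. ∎

## D Anytime guarantee without line-search

We prove Theorem 3.1. Set

$$\beta=n+1-8D_\lambda(N)-8\log(2+2R^2/r^2)>0,\qquad\delta^2=(R^2+r^2)/\beta.$$

Suppose that $f(\hat x_n)-f_\star>\lambda\delta^2/2$. With $A$ and $E$ as in Appendix B.1, inequality (7) holds.

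Let $v=(x_\star-x_0,\,r)/\delta$, so that $\|v\|^2=\beta$. If $\|z\|\le t$ and $t>0$, the point $(w,s)=tv+(Az,0)$ satisfies $x_0+rw/s\in E$. By (7) and closedness, $C_{n+1}$ contains $tv+(Az,0)$ whenever $\|z\|\le t$.

Let $t_0=\sqrt{1+1/\beta}$. By Cauchy–Schwarz, $\|z\|^2+\beta(t-t_0)^2\le1$ implies $\|z\|\le t$. Hence $C_{n+1}$ contains the ellipsoid $t_0v+\Sigma^{1/2}\mathbb B$, where

$$\Sigma=\begin{pmatrix}A^2&0\\0&0\end{pmatrix}+\frac{vv^\top}\beta,\qquad\det\Sigma=(\det A)^2\frac{r^2}{R^2+r^2}.$$

At most one eigenvalue of $\Sigma$ exceeds $1$. That eigenvalue is strictly below $2$, because the last coordinate of $v$ is nonzero. Lowering it to $1$, if it exists, gives a smaller ellipsoid that is feasible in (4). Therefore

$$\Phi(C_{n+1})<(\beta+1)+8D_\lambda(N)+8\log(2+2R^2/r^2)=n+2.$$

On the other hand, $C_0$ is obtained from $\mathbb R^{d+1}$ by a cut through its center, and so is each $C_{k+1}$ from $C_k$. Theorem 2.5 gives $\Phi(C_{n+1})\ge n+2$, a contradiction. ∎
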